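# A Modified Newton Method with Improved Global Cost Bounds for Nonlinear Systems Having One or Two Small Singular Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** A square system $F(x)=0$ is considered under the assumptions of Deuflhard's global convergence theorem: a compact level set, $\|J(x)^{-1}\|\le\beta$, and a Jacobian with Lipschitz constant $\gamma$. The known methods reach the domain of quadratic convergence after $O(h)$ evaluations, where $h=\beta^2\gamma\|F(x_0)\|$. For known $\gamma$, a method is given that needs $O(\sqrt{h(1+h')})$ evaluations. Here $h'\le h$ is formed with the second smallest singular value of $J$ instead of the smallest. When $h'$ is bounded by a suitable absolute constant, the resulting order $\sqrt h$ is optimal among all algorithms, provided the dimension may grow like $\log h$. In the same situation, damped Newton iterations that remain in the domain of $F$ can require order $h$ steps. For two small singular values the bound $O(h^{3/4}(1+h'')^{1/4})$ is proved, with $h''$ formed from the third smallest singular value.

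## 1. Introduction

The usual way of enlarging the domain of convergence of Newton's method for $n$ equations in $n$ unknowns is damping:

$$x_{k+1}=x_k-\lambda_kJ(x_k)^{-1}F(x_k),\qquad 0<\lambda_k\le1. \tag{1.1}$$

The factors $\lambda_k$ are controlled by *level functions* $T(x|A):=\frac12\|AF(x)\|^2$. Deuflhard [6, Theorem 3.3] proved that, for a suitable range of $\lambda_k$, the iterates stay in the initial level set and converge to a solution. Every step reduces both a fixed level function and the *natural* one, $T(x|J(x_k)^{-1})$. For $A=I$ and

$$h:=\beta^2\gamma\|F(x_0)\|\ge1,$$

his estimate guarantees that the residual is halved within $O(h^2\max\operatorname{cond}J)$ steps.

The natural test alone does not prevent cycling (Ascher/Osborne [1]). Refined step controls were developed by Deuflhard [7], Bock/Kostina/Schlöder [2] and Potschka [14], and for the neighborhood of singularities by Kratzer [11]. The best cost bound known to the author under the assumptions of [6] has order $h$. Nesterov [12] obtained it for a modified Gauss–Newton method and Polyak/Tremba [13] for (1.1): about $2h$ steps precede quadratic convergence. Yudin/Gasnikov [18] showed that this order is optimal for methods of Gauss–Newton type on a class that includes underdetermined systems.

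These bounds are quadratic in $\beta$, however few singular values of $J$ are small. The rank strategy of [6, § 4] was designed for nearly singular Jacobians, but it is not covered by the convergence theorem of that paper. The aim here is to show that rank reduction, suitably completed, lowers the exponent of $\beta$. No assumption on $F$ is added. The exponent becomes $1$ if only one singular value is small, and $3/2$ if two are small.

The method is described in § 2. It combines the rank-reduced corrections of [6] with steps along the Newton path. Following this path as a curve is an idea of Branin [3] and Smale [15], and the pseudo-arclength step is due to Keller [10]. Corrections for narrow curved valleys are also in practical use (Transtrum/Sethna [16]). The contribution of this paper is the rule for switching between these steps and the resulting global bound, Theorem 3.3 of § 3. Two small singular values are treated in § 4, and multiple shooting in § 5. The examples of § 6 supply lower bounds.

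## 2. A Path Following Modification of Newton's Method

All norms are Euclidean or spectral. The singular values of $J(x)$ are denoted by $\sigma_1(x)\ge\dots\ge\sigma_n(x)$.

(2.1) **Standard Assumptions.** *Let $n\ge2$, let $D\subset\mathbb R^n$ be open, $F\in C^1(D,\mathbb R^n)$, $x_0\in D$, and $F(x_0)\neq0$.*

I. *The path-connected component $G$ of $x_0$ in $\{x\in D\mid\|F(x)\|\le\|F(x_0)\|\}$ is compact.*

II. *$J(x)$ is nonsingular and $\|J(x)^{-1}\|\le\beta$ for $x\in D$.*

III. *$\|J(x)-J(\tilde x)\|\le\gamma\|x-\tilde x\|$ for $x,\tilde x\in D$, where $\gamma>0$.*

These are the assumptions (3.6) of [6] for $A=I$. A general constant matrix $A$ is covered by applying the results to $AF$, with the constants of that mapping.

Let $0<\beta'\le\beta$ satisfy $\sigma_{n-1}(x)\ge1/\beta'$ on $G$. The choice $\beta'=\beta$ is always possible. Put

$$\rho_k:=\|F(x_k)\|,\qquad h:=\beta^2\gamma\rho_0,\qquad h':=\beta'^2\gamma\rho_0,\qquad \delta^*:=\frac1{64\beta'^2\gamma}.$$

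The idea is to damp the residual instead of the correction. A point $y=(1-\lambda_k)F(x_k)$ is prescribed, and a point with approximately this residual is sought. Neither the Newton correction nor the rank-reduced one may be able to deliver it. In that case the Newton path turns out to run close to the last singular vector, so that it can be followed with steps whose length does not involve $\beta$.

The process stops if $\rho_k=0$. Otherwise, define

$$\delta_k:=\min\Big\{\rho_k,\ \max\big[\sigma_n(x_k)^2/\gamma,\ \min(\rho_0-\rho_k,\ \delta^*)\big]\Big\} \tag{2.2}$$

and

$$\lambda_k:=\delta_k/\rho_k,\qquad e:=F(x_k)/\rho_k,\qquad y:=(1-\lambda_k)F(x_k),\qquad P:=I-ee^T.$$

(2.3) **Iteration Step.** *Start with $z:=x_k$. In each pass evaluate $F(z)$ and $J=J(z)$. Let $\sigma:=\sigma_n(z)$, and choose unit vectors $u,v$ with*

$$Jv=\sigma u,\qquad J^Tu=\sigma v,\qquad u^Te\le0.$$

*Put $\hat J(z):=J-\sigma uv^T$ and $b:=F(z)-y$. Let $\theta:=5/8$ in the first pass and $\theta:=1/2$ in later passes.*

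(S1) *If $\sigma^2\ge\gamma\delta_k$, finish with $x_{k+1}:=z-J^{-1}b$.*

(S2) *Otherwise, if $|u^Tb|\le\theta\delta_k$, finish with $x_{k+1}:=z-\hat J(z)^\dagger b$.*

(S3) *Otherwise, solve*

$$P\big(F(z)+Jd\big)=0,\qquad v^Td=\tfrac15\sqrt{\delta_k/\gamma},$$

*replace $z$ by $z+d$, and begin a new pass.*

Here $\dagger$ denotes the Penrose pseudoinverse. The number $\beta$ is not used by the method.

The system in (S3) is controlled by the next lemma. A related estimate for pseudo-arclength continuation was given by Dickson/Kelley/Ipsen/Kevrekidis [8].

**Lemma 2.1.** *For every $q\perp v$,*

$$\|PJq\|\ge|u^Te|\,\|Jq\|\ge|u^Te|\,\sigma_{n-1}(z)\|q\|.$$

*In particular, the system in* (S3) *has a unique solution if $u^Te\ne0$.*

*Proof.* The vector $w=Jq$ is orthogonal to $u$. Hence

$$|e^Tw|=\big|\big(e-(u^Te)u\big)^Tw\big|\le\sqrt{1-(u^Te)^2}\,\|w\|.$$

This gives the first inequality, and the second follows from $q\perp v$. If $u^Te\neq0$, then $PJ$ maps $v^\perp$ bijectively onto $e^\perp$. ◊

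The matrix of the natural level function is chosen according to the rank used, as in [6, § 4]:

$$B_k:=\begin{cases}\hat J(x_k)^\dagger&\text{if (S2) is taken in the first pass,}\\ J(x_k)^{-1}&\text{in all other cases.}\end{cases} \tag{2.4}$$

## 3. Convergence Results

Suppose that $z$ and $x$ are joined in $D$ by a piecewise $C^1$ path of length $\ell$. Integration of $J(\cdot)-J(z)$ along the path gives

$$\|F(x)-F(z)-J(z)(x-z)\|\le\tfrac12\gamma\ell^2. \tag{3.1}$$

**Lemma 3.1.** *Assume* (2.1). *Let $x\in G$, and let $d$ satisfy*

$$\|F(x)+\tau J(x)d\|+\tfrac12\gamma\tau^2\|d\|^2\le\rho_0\qquad\text{for }0\le\tau\le1.$$

*Then the segment $[x,x+d]$ lies in $G$.*

*Proof.* Since $G$ is compact, there is a largest $\tau\le1$ with $[x,x+\tau d]\subset G$. If $\tau<1$, a slightly longer segment lies in $D$. By (3.1), $\|F\|\le\rho_0$ on it, so it lies in $G$. This is a contradiction. ◊

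A single iteration is studied first.

**Theorem 3.2.** *Assume* (2.1), *$x_k\in G$ and $\rho_k>0$. Then step* (2.3) *is well defined, and:*

a) *All points $z$, as well as $x_{k+1}$, lie in $G$.*

b) *Case* (S3) *occurs at most $6\beta\sqrt{\gamma\delta_k}$ times.*

c) *$\|F(x_{k+1})-y\|\le\frac23\delta_k$. In particular, $\rho_{k+1}\le\rho_k-\frac13\delta_k$.*

d) $T(x_{k+1}|B_k)<T(x_k|B_k)$.

*Proof.* 1) *Normalization.* Measure residuals in units of $\delta_k$ and lengths in units of $\sqrt{\delta_k/\gamma}$. This divides all singular values by $\sqrt{\gamma\delta_k}$. In the new units $\gamma=\delta_k=1$, $y=(\rho_k-1)e$, and $\sigma_n\ge\varepsilon$ on $D$. In terms of the original quantities,

$$\varepsilon=1/\big(\beta\sqrt{\gamma\delta_k}\big).$$

Unless (S1) is taken in the first pass, (2.2) implies

$$\rho_k+1\le\rho_0,\qquad\sigma_{n-1}\ge8\ \text{ on }G. \tag{3.2}$$

It will be shown that in every pass there are a point $p$ and a number $\varphi\in\,]0,1]$ with

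$$F(p)=y+\varphi e,\qquad[p,z]\subset G,\qquad\|z-p\|\le\tfrac1{100},\qquad\|F(z)-F(p)\|\le\tfrac1{10}. \tag{3.3}$$

In the first pass take $p=z=x_k$ and $\varphi=1$. In parts 2)–4), assume that (3.3) holds and that (S3) is taken.

2) *Direction of the Newton path.* Put $\kappa:=|u^Te|$. One has $\sigma<1$ and $\frac12<|u^Tb|\le\varphi\kappa+\frac1{10}$. Therefore

$$\kappa\ge\varphi\kappa>\tfrac25. \tag{3.4}$$

By Lemma 2.1, the new point $z^+:=z+d$ is well defined.

For $x\in D$ let

$$\mu(x):=1/\|J(x)^{-1}e\|\ge\varepsilon,\qquad t(x):=-\mu(x)J(x)^{-1}e.$$

Then $t$ is a locally Lipschitz field of unit vectors, and $J(x)t(x)=-\mu(x)e$.

Now let $x\in D$ with $\|x-z\|\le\frac14$, so that $\|J(x)-J\|\le\frac14$. Write $t(x)=\alpha v+q$ with $q\perp v$. Since $PJ(x)t(x)=0$, Lemma 2.1 gives

$$\tfrac25\cdot8\,\|q\|\le\|PJq\|\le\|PJt(x)\|+\sigma\le\tfrac54.$$

Thus $\|q\|\le25/64$ and $|\alpha|>0.9$. Moreover, $\kappa\mu(x)=|u^TJ(x)t(x)|\le\sigma+\frac14$. For all such $x$, therefore,

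$$|v^Tt(x)|>0.9,\qquad\mu(x)\le\frac5{4\kappa}. \tag{3.5}$$

3) *Progress along the path.* Let $p(\ell)$ solve $p'=t(p)$ with $p(0)=p$. Then $F(p(\ell))=y+\varphi(\ell)e$, where $\varphi(0)=\varphi$ and $\varphi'=-\mu$. As long as the solution exists and $\ell\le0.24$, it stays within distance $\frac14$ of $z$. By (3.4) and (3.5),

$$0<\varphi-0.3/\kappa\le\varphi(\ell)\le\varphi-\varepsilon\ell.$$

Hence $\|F(p(\ell))\|\le\rho_k$. The solution stays in the compact set $G$ and so exists on $[0,0.24]$.

The sign convention for $u$ gives $v^Tt(z)=-\mu(z)u^Te/\sigma>0$. By (3.5) and continuity, $v^Tt>0.9$ along the segment $[z,p]$ and then along $p(\ell)$. The function $v^T(p(\ell)-z)$ thus starts in $[-0.01,0.01]$ and has its slope in $]0.9,1]$. It takes the value $\frac15$ at some $\ell^+\in[0.19,0.24]$. Put $p^+:=p(\ell^+)$ and $\varphi^+:=\varphi(\ell^+)$. Then

$$0<\varphi^+\le\varphi-\varepsilon/6. \tag{3.6}$$

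4) *Distance from the path.* The path from $z$ through $p$ to $p^+$ has length at most $\frac14$. By (3.1),

$$F(p^+)=F(z)+J(p^+-z)+r,\qquad\|r\|\le\tfrac1{32}.$$

Apply $P$, note that $PF(p^+)=0$, and compare with (S3). The vector $a:=z^+-p^+$ is seen to satisfy $PJa=Pr$ and $a\perp v$. Lemma 2.1 yields

$$\|Ja\|\le\tfrac5{64},\qquad\|a\|\le\tfrac5{512}<\tfrac1{100}.$$

Consequently

$$\|J(p^+)a\|+\tfrac12\|a\|^2\le\tfrac5{64}+\tfrac1{400}+\tfrac1{20000}<\tfrac1{10}.$$

By (3.2) and Lemma 3.1, $[p^+,z^+]\subset G$. By (3.1), $\|F(z^+)-F(p^+)\|\le\frac1{10}$. So (3.3) holds in the next pass. Statement b) now follows from (3.6).

5) *The last pass.* Put $d:=x_{k+1}-z$ and $w:=F(x_{k+1})-y$. One has $b=e$ in the first pass and $\|b\|\le1.1$ in every pass. Furthermore,

- in case (S1), $Jd=-b$ and $\|d\|\le\|b\|$;
- in case (S2), $Jd=-(I-uu^T)b$ and $\|d\|\le\|b\|/8$.

If (S1) is taken in the first pass, the expression in Lemma 3.1 is at most $\rho_k-\tau+\tau^2/2\le\rho_0$. In all other cases it is at most

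$$\|y\|+\|b\|+\tfrac12\|b\|^2<\rho_k+1\le\rho_0.$$

Hence $[z,x_{k+1}]\subset G$, which completes a). By (3.1), $\|w\|\le\|b+Jd\|+\frac12\|d\|^2$. This gives the following bounds for $\|w\|$.

| | (S1) | (S2) |
|---|---|---|
| first pass | $1/2$ | $5/8+1/128$ |
| later pass | $0.605$ | $0.51$ |

All four are below $2/3$, so c) holds.

6) *Natural monotonicity.* Suppose that the first pass is also the last. Then $\|B_k\|\le1$, $B_kJd=d$, and $d=-B_ke=-\lambda_kB_kF(x_k)$. Also $0<\|d\|\le1$; in case (S2), $d\neq0$ because $|u^Te|\le5/8$. Therefore

$$\|B_kF(x_{k+1})\|\le(1-\lambda_k)\|B_kF(x_k)\|+\tfrac12\|d\|^2\le(1-\tfrac12\lambda_k)\|B_kF(x_k)\|.$$

Otherwise (S3) was taken at $x_k$. The quantities $u,\sigma$ of that first pass satisfy $|u^Te|>5/8>\|w\|$. Hence

$$\|B_kw\|\le\|w\|/\sigma<|u^Te|/\sigma\le\|B_ke\|=\lambda_k\|B_kF(x_k)\|.$$

Since $F(x_{k+1})=(1-\lambda_k)F(x_k)+w$, statement d) follows. ◊

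In the main theorem, one *evaluation* means the computation of $F$ and $J$ at one point.

**Theorem 3.3.** *Assume* (2.1), *and let $\{x_k\}$ be generated by* (2.2), (2.3). *Then:*

a) *All evaluation points lie in $G$.*

b) *If $\rho_k>0$, then, with $B_k$ from* (2.4),

$$T(x_{k+1}|I)\le(1-\lambda_k/3)^2\,T(x_k|I)\qquad\text{and}\qquad T(x_{k+1}|B_k)<T(x_k|B_k).$$

c) *The sequence terminates at, or converges to, a point $x^*\in G$ with $F(x^*)=0$. There is a first index $K$ with $\beta^2\gamma\rho_K\le1$. From this index on, the method is the ordinary Newton method, and $\rho_{k+1}\le\frac12\beta^2\gamma\rho_k^2$.*

d) *The number $N$ of evaluations used to produce $x_K$ satisfies*

$$N\le\min\Big\{84\sqrt h\,\big(1+2\sqrt{h'}\big),\ 21h\Big\}. \tag{3.7}$$

*Proof.* 1) Statements a) and b) follow from Theorem 3.2 by induction. Part c) of that theorem also gives

$$\sum_k\delta_k\le3\rho_0. \tag{3.8}$$

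While $\beta^2\gamma\rho_k>1$, (2.2) implies $\beta^2\gamma\delta_k\ge1$. Hence $K$ is finite.

For $k\ge K$ one has $\sigma_n(x_k)^2\ge\gamma\rho_k$. Thus $\delta_k=\rho_k$, $y=0$, and (S1) is taken at once. It follows that $\|x_{k+1}-x_k\|\le\beta\rho_k$ and, by (3.1), that $\rho_{k+1}\le\frac12\beta^2\gamma\rho_k^2\le\frac12\rho_k$. This proves c).

2) For $k<K$, iteration $k$ needs at most $1+6\beta\sqrt{\gamma\delta_k}\le7\beta\sqrt{\gamma\delta_k}$ evaluations. So

$$N\le7\beta\sqrt\gamma\sum_{k<K}\sqrt{\delta_k}\le7\beta^2\gamma\sum_{k<K}\delta_k\le21h. \tag{3.9}$$

3) By (2.2), every index belongs to at least one of the following three classes.

(i) $\delta_k\ge\delta^*$. By (3.8), the sum of $\sqrt{\delta_k}$ over this class is at most $3\rho_0/\sqrt{\delta^*}=24\sqrt{h'\rho_0}$.

(ii) $\delta_k=\rho_k$. Here $\rho_{k+1}\le\frac23\rho_k$. The sum is at most $\sqrt{\rho_0}/(1-\sqrt{2/3})<5.5\sqrt{\rho_0}$.

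(iii) $\delta_k\ge g_k:=\rho_0-\rho_k$. Since $g_{k+1}\ge g_k+\delta_k/3$,

$$\sqrt{g_{k+1}}-\sqrt{g_k}\ge\big(\sqrt{4/3}-1\big)\sqrt{\delta_k}.$$

The $g_k$ increase and are bounded by $\rho_0$, so the sum is less than $6.5\sqrt{\rho_0}$.

Altogether,

$$\sum_k\sqrt{\delta_k}\le12\sqrt{\rho_0}\,\big(1+2\sqrt{h'}\big). \tag{3.10}$$

Insertion into the first inequality of (3.9) completes the proof. ◊

The bound (3.7) never exceeds the known order $h$, although its constant is larger than that of [13]. It is $o(h)$ whenever $h\to\infty$ and $\beta'/\beta\to0$. For fixed $\beta'$, $\gamma$ and $\rho_0$ it is linear in $\beta$. It involves neither $n$ nor $\|J\|$.

*Remark.* The number $\beta'$ need not be known. Start with $\delta^*:=\rho_0$. Unless (S1) is taken in the first pass, check $\sigma_{n-1}(z)^2\ge64\gamma\delta_k$ in every pass. If the check fails, divide $\delta^*$ by $4$ and repeat the iteration from $x_k$.

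The proof of Theorem 3.2 uses $\sigma_{n-1}$ only at the points $z$, so it remains valid. A failure implies $\delta^*>1/(64\beta'^2\gamma)$, so (3.10) holds with $2\beta'$ in place of $\beta'$. The abandoned attempts cost at most $7\sqrt h\,(1+\frac12+\frac14+\cdots)$ evaluations. Thus $N\le98\sqrt h+336\sqrt{hh'}$, and $\gamma$ is the only constant required as input.

## 4. Reduction of the Pseudo-Rank by Two

Theorem 3.3 gains nothing if two singular values are equally small. For this case let $n\ge3$, let $0<\beta''\le\beta$ satisfy $\sigma_{n-2}\ge1/\beta''$ on $G$, and put $h'':=\beta''^2\gamma\rho_0$. Define $\delta_k$ and $y$ as in § 2, with $\beta''$ in place of $\beta'$.

If $\sigma_n(x_k)^2\ge\gamma\delta_k$, step (S1) is taken. Otherwise, use the units from the proof of Theorem 3.2. Then $\varepsilon<1$, $\rho_k+1\le\rho_0$, and at each point of $G$ at most two singular values are below $1$.

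The Newton path is now replaced by a surface, on which a circle is searched. A mesh of width $\sqrt\varepsilon$ locates the minimum value on the circle to within $O(\varepsilon)$. This device comes from work on stationary points in low dimension (Vavasis [17], Bubeck/Mikulincer [4]). All implied constants in this paragraph are absolute.

**Lemma 4.1.** *In this situation let $z\in G$ and $\frac12\le\|F(z)-y\|\le1$. From $J(z)$ and $O(\varepsilon^{-1/2})$ values of $F$ at points of $G$, one can compute $z^+\in G$ with*

$$\|F(z^+)-y\|\le\|F(z)-y\|-\varepsilon/100.$$

*Proof.* 1) Write $J=J(z)$ and $b=F(z)-y$. Let $V$ be spanned by the right singular vectors with singular values below $1$. Put $U:=JV$, and let $Q$ be the orthogonal projection onto $U^\perp$. Let $W:U^\perp\to V^\perp$ be the inverse of $J|_{V^\perp}$, so that $\|W\|\le1$.

Let $\zeta=(\xi,\eta)\in V\times U^\perp$ with $\|\zeta\|\le\frac12$. Both $\xi+W\eta$ and its image $J\xi+\eta$ have norm at most $\|\zeta\|$. By Lemma 3.1, $z+\xi+W\eta\in G$. Write

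$$F(z+\xi+W\eta)-y=b+J\xi+\eta+\Omega(\xi,\eta).$$

Then $\Omega'$ has Lipschitz constant $1$, $\|\Omega'(\zeta)\|\le\|\zeta\|$, and $\|\Omega(\zeta)\|\le\frac12\|\zeta\|^2$.

2) Suppose that $\|Qb\|\ge\frac14$. Take $\xi=0$ and $\eta=-Qb/4$. Then

$$\|b+\eta\|\le\|b\|-\tfrac7{32}\|Qb\|^2,\qquad\|\Omega\|\le\tfrac1{32}\|Qb\|^2.$$

The gain is at least $3/256>\varepsilon/100$.

3) From now on let $\|Qb\|<\frac14$. Then $\|(I-Q)b\|>\sqrt3/4$, and $\dim V$ is $1$ or $2$. For $\|\xi\|\le\frac14$, the map

$$\eta\mapsto-Q\Omega(\xi,\eta) \tag{4.1}$$

sends the ball $\|\eta\|\le\frac14$ into the ball of radius $\frac1{16}$, with Lipschitz constant below $\frac12$. Each application costs one value of $F$. Its fixed point $\eta(\xi)$ is continuously differentiable, $\eta(0)=0$, and

$$\eta'=-(I+Q\Omega_\eta)^{-1}Q\Omega_\xi.$$

Put

$$g(\xi):=F\big(z+\xi+W\eta(\xi)\big)-y=b+J\xi+(I-Q)\Omega(\xi,\eta(\xi)),\qquad\psi:=\tfrac12\|g\|^2.$$

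These formulas show that $\eta'$, $g'$ and $\operatorname{grad}\psi$ are bounded and Lipschitz continuous, with absolute constants.

The derivative $g'$ maps $V$ into $U$, and the two spaces have the same dimension. It equals $J(x)(I+W\eta')$ with $x=z+\xi+W\eta(\xi)$. Since the range of $W$ is orthogonal to $V$, all singular values of $g':V\to U$ are at least $\varepsilon$. Also,

$$\|(I-Q)g\|\ge\tfrac{\sqrt3}4-\tfrac14-\tfrac1{16}>\tfrac1{10}.$$

Hence $\|\operatorname{grad}\psi\|\ge\varepsilon/10$. As $\psi\ge0$, the curve of steepest descent from $0$ must reach the sphere $\|\xi\|=\frac14$. Therefore

$$\min_{\|\xi\|=1/4}\psi\le\tfrac12\|b\|^2-\varepsilon/40. \tag{4.2}$$

4) Let $M:=\lceil C\varepsilon^{-1/2}\rceil$ with a sufficiently large absolute constant $C$. If $\dim V=1$, take both points of the sphere as nodes. If $\dim V=2$, take $M$ equidistant nodes on the circle. The angular derivative of $\psi$ vanishes at a minimum, so some node comes within $O(M^{-2})$ of the minimum in (4.2).

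At each node, compute $\eta(\xi)$ with error at most $M^{-2}$ by iterating (4.1) at least once. At the first two nodes this takes $O(\log M)$ iterations. At each further node, start from $2\eta_j-\eta_{j-1}$, formed from the two preceding results. This vector has norm at most $\frac3{16}$. Its error is $O(M^{-2})$, since the exact values have second differences of that order. So $O(1)$ iterations suffice, and the total cost is $O(M)$.

Let $z^+$ be the computed point with the smallest value of $\|F-y\|$. Then

$$\tfrac12\|F(z^+)-y\|^2\le\tfrac12\|b\|^2-\varepsilon/40+O(M^{-2})\le\tfrac12\|b\|^2-\varepsilon/80.$$

Since $\|b\|\le1$, the assertion follows. ◊

Starting from $z=x_k$, the lemma is applied until $\|F(z)-y\|<\frac12$. The last point is taken as $x_{k+1}$.

**Theorem 4.2.** *Assume* (2.1), *let $n\ge3$, and let $\beta$, $\beta''$ and $\gamma$ be given. Then the method just described has properties* a) *and* c) *of Theorem* 3.3, *and the $\rho_k$ decrease strictly. The number of evaluations used to produce $x_K$ is*

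$$O\big(h^{3/4}(1+h'')^{1/4}\big).$$

*Proof.* In the original units, $\rho_{k+1}\le\rho_k-\delta_k/2$. The arguments for a), c), (3.8) and (3.10) therefore carry over, with $h''$ in place of $h'$.

Lemma 4.1 is applied $O(1/\varepsilon)$ times per iteration. So iteration $k<K$ costs $O(\varepsilon^{-3/2})=O\big((\beta^2\gamma\delta_k)^{3/4}\big)$ evaluations. The Cauchy–Schwarz inequality gives

$$\sum_k(\beta^2\gamma\delta_k)^{3/4}\le\Big(\sum_k\beta^2\gamma\delta_k\Big)^{1/2}\Big(\sum_k\beta\sqrt{\gamma\delta_k}\Big)^{1/2}\le6h^{3/4}\big(1+2\sqrt{h''}\big)^{1/2}.\quad◊$$

Natural monotonicity is not asserted for this second method.

## 5. Application to Multiple Shooting Equations

Consider multiple shooting for a boundary value problem with $d$ differential equations. By [6, Lemma 5.1], the Jacobian satisfies

$$LJR=\operatorname{diag}(E,I,\dots,I).$$

Here $E$ is the condensed $(d,d)$-matrix, and $L,R$ are the nonsingular block matrices given there. The constants $\beta'$ and $\beta''$ can be estimated from this factorization.

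**Lemma 5.1.** *Let $J$ be nonsingular of order $n$, and let $0\le r<d$. Then*

$$1/\sigma_{n-r}(J)\le\|R\|\,\|L\|\max\{1,\ 1/\sigma_{d-r}(E)\}.$$

*Proof.* One has $J^{-1}=R\operatorname{diag}(E^{-1},I,\dots,I)L$. Deleting the $r$ largest singular values of $E^{-1}$ changes this product by a matrix of rank at most $r$. The norm of the changed product therefore bounds the $(r+1)$-st largest singular value of $J^{-1}$. ◊

Suppose that $\|R\|\,\|L\|$, $\gamma$ and $\rho_0$ stay bounded while $E$ approaches a matrix of rank $d-1$, with $\sigma_{d-1}(E)$ bounded away from zero on $G$. Under (2.1), the cost bound is then $O(\beta)$. For rank $d-2$ the corresponding bound is $O(\beta^{3/2})$.

## 6. Examples

The first example shows that no choice of damping factors in (1.1) can give the bound (3.7), as long as the iterates remain in $D$.

**Example 1.** *A helical valley.* Identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$. For $0<\varepsilon\le1/64$ let

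$$F(t,w):=\big(1-\varepsilon t,\ w\exp(-it)-2\big),\qquad D:=\{\tfrac12<|w|<4\},\qquad x_0:=(0,2).$$

The formula defines a homeomorphism of $\mathbb R^3$. So $\{\|F\|\le1\}$ is compact and path-connected, and it lies in $D$. The Jacobian acts by

$$(\tau,\omega)\mapsto\big(-\varepsilon\tau,\ (\omega-iw\tau)\exp(-it)\big).$$

Its inverse has norm at most $\sqrt{1+17/\varepsilon^2}$ on $D$, and it is an isometry on the plane $\tau=0$. The second derivative of $F$ has norm at most $5$ on the convex set $|w|<4$. Thus (2.1) holds with

$$\beta=5/\varepsilon,\qquad\beta'=1,\qquad\gamma=5,\qquad h=125/\varepsilon^2,\qquad h'=5.$$

By Theorem 3.3, the residual $1/h$ is reached with $O(\sqrt h)$ evaluations.

**Lemma 6.1.** *In Example* 1, *let* (1.1) *be applied with arbitrary real $\lambda_k$ such that the iterates stay in $D$. Then $\|F(x_k)\|\le\frac12$ implies $k\ge h/32000$.*

*Proof.* With $s_k:=t_{k+1}-t_k=\lambda_k(1-\varepsilon t_k)/\varepsilon$, the iteration reads

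$$w_{k+1}=(1+is_k)w_k-\lambda_k\big(w_k-2\exp(it_k)\big).$$

A residual of at most $\frac12$ requires $t\ge1/(2\varepsilon)$. Let $m$ be the first index with $t_m\ge1/(2\varepsilon)$. For $k<m$ one has $|\lambda_k|\le2\varepsilon|s_k|$, and therefore

$$|w_{k+1}|-|w_k|\ge\tfrac12\Big(\sqrt{1+s_k^2}-1\Big)-12\varepsilon|s_k|.$$

Put $S:=\sum_{k<m}|s_k|\ge1/(2\varepsilon)$ and $s:=S/m$. Since $|w_m|-|w_0|<2\le4\varepsilon S$, summation and convexity give $\sqrt{1+s^2}-1\le32\varepsilon s$. The left side is at least $s^2/(2+s)$, so $s\le128\varepsilon$. Hence $m=S/s\ge1/(256\varepsilon^2)=h/32000$. ◊

The second example shows that the order $\sqrt h$ cannot be lowered by any method. It conceals a path, as in Hirsch/Papadimitriou/Vavasis [9], and reveals one link per evaluation, as in Carmon/Duchi/Hinder/Sidford [5].

**Example 2.** *A concealed valley.* Let $m\ge3$ be an integer, and let $2^{n-1}\ge m$. Put $a_0:=0$, and let $a_1,a_2,\dots$ lie in the ball of radius $8$ about $0$ in $\mathbb R^{n-1}$. Define $c(t):=0$ for $t\le0$, and

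$$c(j+s):=a_j\cos^2\frac{\pi s}2+a_{j+1}\sin^2\frac{\pi s}2\qquad(0\le s\le1,\ j=0,1,\dots).$$

Fix a smooth function $\chi$ with values in $[0,1]$, equal to $1$ on $[0,\frac32]$ and to $0$ on $[2,\infty[$. On $\mathbb R\times\mathbb R^{n-1}$ put

$$\Phi(t,w):=\big(1-t/m,\ w-c(t)\big),\qquad F:=\chi(\|\Phi\|)\,\Phi+\big(1-\chi(\|\Phi\|)\big)(2,0).$$

One has $\|c'\|\le8\pi$, and $c'$ has Lipschitz constant $8\pi^2$. So $J$ has an absolute Lipschitz constant $\gamma_0\ge1$ on all of $\mathbb R^n$.

Let $x_0:=0$ and $D:=\{\|\Phi\|<\frac32\}$. On $D$, the mapping $F$ coincides with the homeomorphism $\Phi$. Its Jacobian is an isometry on the $w$-directions, and its inverse has norm at most $m\sqrt{1+64\pi^2}+1\le27m$. Hence (2.1) holds with

$$\beta=27m,\qquad\beta'=1,\qquad h=729\gamma_0m^2,\qquad h'=\gamma_0.$$

**Theorem 6.2.** *Let a deterministic or randomized algorithm have access to $F$ only through evaluations of $F$ and $J$ at points of its choice, and let $N<m/2$. Then the $a_j$ in Example* 2 *can be chosen so that, with probability greater than $\frac12$, its first $N$ points all satisfy $\|F\|>\frac12$.*

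*Proof.* Choose $a_1,a_2,\dots$ independently and uniformly in the ball. Consider a simulated run with points $(t_j,w_j)$, $j=1,\dots,N$. The $j$-th point receives the true answer if $t_j\le j$, and the answer $F=(2,0)$, $J=0$ otherwise.

The true answer at a point with $t\le j$ involves only $a_1,\dots,a_j$. By induction, the $j$-th simulated point depends only on $a_1,\dots,a_{j-1}$ and on the random choices of the algorithm.

If $t_j>j$, then some $a_l$ with $l\ge j$ has weight at least $\frac12$ in $c(t_j)$. Conditionally on all other variables, $c(t_j)$ is then uniformly distributed in a ball of radius at least $4$. Thus $\|w_j-c(t_j)\|<2$ has probability at most $2^{1-n}$. Outside this event the simulated answer is the true one.

Consequently the simulated and the true run agree with probability at least $1-N2^{1-n}>\frac12$. When they agree, every point has $F=(2,0)$ or $t_j\le N<m/2$. In both cases the first component of $F$ exceeds $\frac12$. Averaging yields a fixed choice of the $a_j$. ◊

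Since $m$ is a constant multiple of $\sqrt h$, this matches (3.7) up to a constant factor.

## Conclusion

Under the assumptions of Theorem 3.3 of [6], and with $\gamma$ known, the method (2.3) stays in the level set and converges. It reduces both the residual and the natural level function of the rank in use. Its global phase costs $O(\sqrt{h(1+h')})$ evaluations, compared with the previous $O(h)$.

The order $\sqrt h$ is optimal for the class $h'\le\gamma_0$ when $n$ may grow logarithmically with $h$. It has not been shown that the dependence on $h'$, or the exponent $3/4$ of § 4, is best possible. No gain is claimed if three or more singular values are equally small. All statements refer to exact arithmetic and exact Jacobians.
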